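# Robust Estimation of a Sparse Linear Model: A Short Proof of Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maurya, Barik and Honorio (2026) state that the integral KKT points of a trimmed LASSO recover the support of a sparse regression vector from corrupted labels. We give a short proof of this guarantee that reads stationarity as a perturbed population equation. It covers every point that their argument treats, and needs fewer samples. For normalized sub-Gaussian designs, it also covers every sparse KKT point, integral or not. The literal statement, about all integral KKT points in every dimension, is false. We give counterexamples that account for each difference between that statement and ours.

## 1 INTRODUCTION

The LASSO recovers the support of a sparse regression vector when the predictors are mutually incoherent (Wainwright, 2009), but one corrupted label can destroy this property. Remedies include explicit modeling of the outliers (Nguyen and Tran, 2013), trimmed inner products (Chen et al., 2013) and the Huber loss (Dalalyan and Thompson, 2019).

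Another remedy is to discard the samples with the largest residuals. This gives the non-convex estimator of Alfons et al. (2013). Yang et al. (2018) bound the error of its local minima inside an $\ell_1$ ball, and Bhatia et al. (2015) and Awasthi et al. (2022) analyze related trimming methods. Barik and Honorio (2023) study support recovery when outliers incur a larger loss than clean samples. Maurya, Barik and Honorio (2026), henceforth MBH, allow arbitrary corruption. Their Theorem 1 is our subject, and theirs is the only argument for it that we know.

**Motivation.** MBH use ten lemmas for this theorem. Much of that work goes into inverting the covariance matrix of a data-dependent subsample and showing that it inherits mutual incoherence. Neither step is needed. The effects of noise, sampling and corruption fit into one error vector, and then only the population covariance has to be inverted.

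### 1.1 Main contributions and discussion

There are $n$ samples in dimension $p$, a fraction $\varepsilon$ of them is corrupted, and the true support $S$ has size $k$. Write $\eta=\varepsilon\log(1/\varepsilon)$.

1. **Support recovery and estimation error.** The argument of MBH assumes from the outset that the KKT point is supported on $S$. For such points, Theorem 1(a) proves exact recovery, strict dual feasibility and an $\ell_\infty$ error of $O(\eta)$ when the regularizer is $\lambda\asymp\eta$. It needs $O((k+\log p)/\eta^2)$ samples in place of $O(k^3\log p/\eta^2)$. The proof uses two short lemmas, whose only outside ingredients are Bernstein's inequality and the volume bound for nets.

2. **KKT points of unknown support.** In a non-convex problem, a good point supported on $S$ does not exclude bad points elsewhere. Theorem 1(b) excludes all bad points with up to order $n/\log p$ non-zero entries. It excludes all bad points when $p$ is at most a small multiple of $n$.

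3. **What cannot be proved.** We do not prove the literal statement of MBH, because it fails in three ways (Section 5). Some integral KKT points are arbitrarily far from the truth. A smallness condition on $\varepsilon$, which MBH impose only inside their proof, is needed and must involve the incoherence constant. Finally, the error grows linearly with $\lambda$.

Our ingredients are known. The residual exchange in Lemma 1 is used by Bhatia et al. (2015), Awasthi et al. (2022) and MBH. Lemma 2 is a standard resilience bound (see Jambulapati et al., 2020). Part (a) uses the witness algebra of Wainwright (2009), and comparison with a population LASSO appears in Javanmard and Montanari (2013). The two test directions in part (b) come from Awasthi et al. (2022) and van de Geer and Bühlmann (2009, Lemma 6.2). The focus on sparse local solutions follows Zhang and Zhang (2012). Our contribution is the way these are combined, together with the counterexamples.

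## 2 DATA GENERATION PROCESS

The clean samples are i.i.d. and satisfy
$$y_i=\langle X_i,\theta^*\rangle+e_i,\qquad i\in[n].$$
The vector $\theta^*\in\mathbb R^p$ has support $S$ of size $k\ge1$. The predictor $X_i$ is centered with covariance $\Sigma$, and $e_i$ is centered and independent of $X_i$. In terms of the sub-Gaussian norm $\|Z\|_\psi=\inf\{t>0:\mathbb E\exp(Z^2/t^2)\le2\}$, we assume
$$\|e_i\|_\psi\le\sigma_e,\qquad \|\langle X_i,v\rangle\|_\psi\le\sigma\|v\|_2 .$$
The second bound is used only for coordinate vectors and for vectors supported on $S$. The matrix $X$ has rows $X_i$ and columns $X^j$, and $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Corruption Model:** After seeing all the data, an adversary chooses a set $O$ of $q=\varepsilon n$ indices, where $0<\varepsilon<1/2$, and assigns arbitrary labels to them. From now on $y$ denotes the observed labels, and $m=n-q$.

## 3 A NON-CONVEX FORMULATION

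Let $P=\{b\in[0,1]^n:\sum_i b_i=m\}$. The vertices of this polytope are binary. For $\lambda>0$, the problem is
$$\min_{b\in P,\ \theta\in\mathbb R^p}\ \frac1{2m}\sum_{i=1}^n b_i\,(y_i-\langle X_i,\theta\rangle)^2+\lambda\|\theta\|_1. \tag{1}$$
Given $(b,\theta)$, put
$$r=y-X\theta,\qquad h=(b_ir_i)_{i\in[n]},\qquad \mu=(1-\varepsilon)\lambda,\qquad \zeta=\frac{X^\top h}{n\mu}.$$
By linear programming duality, the KKT conditions of (1) are equivalent to the following two:

- **(K1)** $b$ minimizes $\sum_i b_ir_i^2$ over $P$.
- **(K2)** $\zeta\in\partial\|\theta\|_1$.

**Definition 1.** A *restricted KKT point* is a pair $(b,\theta)$ that satisfies (K1), $\theta_{S^c}=0$ and $\zeta_S\in\partial\|\theta_S\|_1$. A point is *integral* if $b$ is binary.

Every KKT point supported on $S$ is a restricted KKT point. An integral restricted KKT point always exists: minimize (1) over binary $b$ and over $\theta$ supported on $S$.

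For $f,g\in\mathbb R^n$, define
$$\langle f,g\rangle_n=\frac1n\sum_i f_ig_i,\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|_*=\max_{|T|=2q}\|f1_T\|_n .$$
Let $\Delta=\theta-\theta^*$, and let $u=e-X\Delta$ be the residual under the clean labels. The first lemma lets us replace $h$ by $u$.

**Lemma 1.** *If (K1) holds, then $\|h1_O\|_n\le\|u\|_*$, and every $f\in\mathbb R^n$ satisfies*
$$|\langle f,h-u\rangle_n|\le2\|f\|_*\|u\|_* .$$

*Proof.* Both left sides are convex in $b$, and $b$ is a convex combination of vertices satisfying (K1). So we may assume that $b$ is binary. Let $D=\{i:b_i=0\}$.

The sets $O\setminus D$ and $D\setminus O$ have the same size, and by (K1) no kept residual exceeds a discarded one in absolute value. Since $r=u$ outside $O$,
$$\|h1_O\|_n=\|r1_{O\setminus D}\|_n\le\|u1_{D\setminus O}\|_n\le\|u\|_* .$$
Now write $h-u=h1_O-u1_{O\cup D}$ and apply Cauchy–Schwarz to each term. ∎

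## 4 ESTIMATION AND SUPPORT RECOVERY

For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

**Assumption 1 (Positive Definiteness).** $\Sigma_{SS}\succeq\alpha_1I$ for some $\alpha_1>0$.

**Assumption 2 (Mutual Incoherence).** $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\kappa$ for some $\kappa\in(0,1]$.

**Assumption 3 (Minimum Weight).** $\min_{j\in S}|\theta_j^*|>2\rho\lambda$, where $\rho=\|\Sigma_{SS}^{-1}\|_\infty$.

Fix any $K\ge\sigma/\sqrt{\alpha_1}$.

**Theorem 1.** *There is a constant $c>0$, depending only on $K$, with the following property. Suppose that Assumptions 1–3 hold and*
$$\sqrt k\,\eta\le c\kappa,\qquad \lambda\ge\frac{\sigma\sigma_e\eta}{c\kappa},\qquad n\ge\frac{k+2+2\log p}{\eta^2}. \tag{2}$$
*Then, with probability at least $1-2/p$, the following hold for every corruption of the labels.*

*(a) Every restricted KKT point is a KKT point of (1), has $\|\zeta_{S^c}\|_\infty\le1-\kappa/2$, and satisfies*
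$$\operatorname{sign}\theta=\operatorname{sign}\theta^*,\qquad \|\theta-\theta^*\|_\infty\le2\rho\lambda. \tag{3}$$

*(b) Suppose also that the design is normalized sub-Gaussian, meaning that*
$$\|\langle X_i,v\rangle\|_\psi\le K\|v\|_\Sigma\quad\text{for all }v\in\mathbb R^p. \tag{4}$$
*Let $s\in[p]$ satisfy $s\log(3p/s)\le cn$. Then every KKT point whose $\theta$ has at most $s$ non-zero entries satisfies (3). In particular, every KKT point does so if $p\le cn/2$.*

**Relation to the statement of MBH.** Their asymptotic notation absorbs $\rho$, $\kappa$ and $\sigma_e$ (see their Lemma 4 and the lines after their equation (22)). With this convention:

- The first condition in (2) is the condition $C\sqrt k\sigma\sigma_e\eta<1/2$ from their proof.
- The second admits both the value $\lambda\asymp\eta$ of their formal Lemma 4 and the value $\lambda\asymp\sqrt k\eta$ of their informal theorem.
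- The third follows from their sample size.

For $\lambda\asymp\eta$, their minimum weight assumption gives Assumption 3, and (3) gives exact support recovery with error $O(\eta)$.

Condition (4) holds for every Gaussian design when $K\ge2$. It is also automatic if $\Sigma\succeq\alpha_1I$. By (2), the value $s=k$ is always admissible, so the sparsity requirement in (b) omits no KKT point for which (3) is true.

All probability enters through the next lemma, proved in Appendix A.1. We identify a function of one clean sample with its vector of values on the $n$ clean samples.

**Lemma 2.** *Let $V$ be a linear space of sub-Gaussian functions of $(X_1,e_1)$, and let $1\le\dim V\le t\le n$. With probability at least $1-3\exp(-t)$, all $f,g\in V$ satisfy*
$$|\langle f,g\rangle_n-\mathbb Efg|\le C\sqrt{t/n}\,\|f\|_\psi\|g\|_\psi,\qquad \|f\|_*^2\le C(\eta+t/n)\|f\|_\psi^2,$$
*where $C$ is an absolute constant.*

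**Proof of Theorem 1.** Rescaling $(X,\theta,\theta^*,\lambda)$ to $(X/\sigma,\sigma\theta,\sigma\theta^*,\lambda/\sigma)$, we may assume $\sigma=1$. Then $\Sigma_{SS}\succeq K^{-2}I$. Below, $C$ denotes constants that depend only on $K$, and $c$ is chosen small in terms of them. Since $\mu\ge\lambda/2$, condition (2) gives
$$\eta(\sigma_e+\sqrt k\mu)\le3c\kappa\mu. \tag{5}$$

For each $j\in[p]$, apply Lemma 2 to the span of the noise, predictor $j$ and the predictors in $S$. Use $t_0=k+2+2\log p\le\eta^2n$. With probability at least $1-1/p$, all $p$ conclusions hold. In that case $\|e\|_n\le C\sigma_e$. Moreover, for every $a$ supported on $S$ and every $v\in\mathbb R^p$,
$$\big|\langle Xv,e-Xa\rangle_n+v^\top\Sigma a\big|+2\|Xv\|_*\|e-Xa\|_*\le C\eta\|v\|_1(\sigma_e+\|a\|_2). \tag{6}$$
Indeed, Lemma 2 gives this when $v$ is a coordinate vector, and the left side is a seminorm in $v$.

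*Part (a).* Define the error vector
$$\xi=\mu\zeta+\Sigma\Delta .$$
Since $\mu\zeta_j=\langle X^j,h\rangle_n$, Lemma 1 and (6) with $a=\Delta$ give
$$\|\xi\|_\infty\le C\eta(\sigma_e+\|\Delta\|_2). \tag{7}$$
As $\Delta_{S^c}=0$, the definition of $\xi$ can be rewritten as
$$\Delta_S=\Sigma_{SS}^{-1}(\xi_S-\mu\zeta_S),\qquad \mu\zeta_{S^c}=\xi_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}(\xi_S-\mu\zeta_S). \tag{8}$$
The first identity yields $\|\Delta\|_2\le K^2\sqrt k(\mu+\|\xi\|_\infty)$. Substituting this into (7) and using (2) and (5), we get $\|\xi\|_\infty\le Cc(\kappa\mu+\|\xi\|_\infty)$. For small $c$, therefore, $\|\xi\|_\infty\le\kappa\mu/4$. Now (8) gives
$$\|\Delta\|_\infty\le\tfrac54\rho\mu\le2\rho\lambda,\qquad \|\zeta_{S^c}\|_\infty\le\tfrac\kappa4+(1-\kappa)\left(1+\tfrac\kappa4\right)\le1-\tfrac\kappa2 .$$
Thus (K2) holds, and Assumption 3 gives the signs.

*Part (b).* By part (a), it suffices to show that $L=\|\theta_{S^c}\|_1$ is zero.

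For each set $U\subseteq[p]$ of size $s$, apply Lemma 2 to the span of the predictors in $U\cup S$, with $t=s\log(3p/s)+t_0\le2cn$. There are at most $(3p/s)^s$ such sets, so all the conclusions hold with probability at least $1-1/p$. By (4), for small $c$, every $v$ with at most $s$ non-zero entries outside $S$ then satisfies
$$\|v\|_\Sigma\le2\|Xv\|_n,\qquad \|Xv\|_*\le\tfrac12\|Xv\|_n. \tag{9}$$
Lemma 1 gives $\mu\zeta^\top v\le\langle Xv,u\rangle_n+2\|Xv\|_*\|u\|_*$. For such $v$, write $u=g-Xv$ and use (9) to obtain
$$\mu\,\zeta^\top v+\tfrac12\|Xv\|_n^2\le\langle Xv,g\rangle_n+2\|Xv\|_*\|g\|_* . \tag{10}$$

Split $\Delta=a+z$, where
$$z_{S^c}=\theta_{S^c},\qquad z_S=-\Sigma_{SS}^{-1}\Sigma_{SS^c}\theta_{S^c}.$$
Assumption 2 gives $\|z_S\|_1\le(1-\kappa)L$. Hence $\|z\|_1\le2L$, and (K2) gives $\zeta^\top z\ge\kappa L$. The vector $a$ is supported on $S$ and $(\Sigma z)_S=0$, so $z^\top\Sigma a=0$. It follows that
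$$\|a\|_2\le K\|a\|_\Sigma\le K\|\Delta\|_\Sigma\le2K\|X\Delta\|_n .$$

First take $v=\Delta$ in (10), so that $g=e$. The right side is at most $3\|X\Delta\|_n\|e\|_n$, while $\zeta^\top\Delta\ge-\|a\|_1\ge-2K\sqrt k\|X\Delta\|_n$. So $\|X\Delta\|_n$, and hence $\|a\|_2$, is at most $C(\sigma_e+\sqrt k\mu)$.

Next take $v=z$, so that $g=e-Xa$. By (10), (6) and (5),
$$\kappa\mu L\le C\eta L(\sigma_e+\sqrt k\mu)\le3Cc\,\kappa\mu L .$$
For small $c$, this forces $L=0$. ∎

## 5 LIMITS OF THE GUARANTEE

This section shows why the statement of MBH needs the qualifications in Theorem 1. Both propositions are proved in the appendix.

**Not every integral KKT point is accurate.** Let $G\sim N(0,I_p)$ and $B\sim\mathrm{Bernoulli}(\nu)$ be independent, and let $X_i$ have the law of $(G_S,BG_{S^c})$. This design has $\Sigma_{SS}=I$, $\kappa=1$ and $\sigma\le2$.

**Proposition 1.** *Suppose that either (i) $\nu=1$ and $p\ge m$, or (ii) $\nu=\varepsilon/2$, $p>k$ and $q\ge30$. Fix any $\theta^*$, noise law, $\lambda>0$ and $R>0$. With probability at least $0.9$, some corruption of the labels produces an integral KKT point with $\|\theta-\theta^*\|_2\ge R$. This point is a local minimum of (1).*

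Both cases are compatible with all the hypotheses of MBH. In case (i), for example, take $p=n$ large. Case (i) shows that part (b) needs a restriction such as sparsity, even for standard Gaussian predictors. Case (ii) shows that (4) cannot be dropped, even when $p$ is much smaller than $n$.

**The corruption must be small relative to $\kappa/\sqrt k$.**

**Proposition 2.** *Fix a rational $\varepsilon\le1/5$, $p>k$, $\lambda>0$ and $0<\kappa\le\min\{1,\varepsilon\sqrt k/3\}$. There is a noiseless Gaussian model with $I/3\preceq\Sigma\preceq3I$ that satisfies Assumptions 1–3 and has the following property. With probability tending to one as $n\to\infty$, some corruption of the labels produces an integral KKT point with $k+1$ non-zero entries.*

So the first condition in (2) is necessary up to a factor $O(\log(1/\varepsilon))$. If $\kappa$ may tend to zero, it is not enough to require separately that $\sqrt k\eta\to0$ and $\kappa/\eta\to\infty$. To see this, take $k=1/\varepsilon$ and $\kappa=\sqrt\varepsilon/3$.

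**The error is of order $\rho\lambda$.** Choose the signs of $\theta_S^*$ to match a row of $\Sigma_{SS}^{-1}$ with largest $\ell_1$ norm. In part (a) we have $\zeta_S=\operatorname{sign}\theta_S^*$ and $\|\xi\|_\infty\le\mu/4$. Then (8) gives
$$\|\Delta\|_\infty\ge\tfrac34\rho\mu\ge\tfrac38\rho\lambda .$$
Thus (3) is sharp up to an absolute constant. In particular, $\lambda\asymp\sqrt k\eta$ cannot give error $O(\eta)$ uniformly in $k$.

## 6 CORRUPTION IN LABELS AND FEATURES

Part (a) extends to corrupted features under the second moment bound used in Lemma 8 of MBH. We take that bound as a hypothesis and do not analyze their pre-processing step.

**Theorem 2.** *Suppose that the adversary also replaces the rows $X_i$, $i\in O$, by rows $X_i'$ with $q^{-1}\sum_{i\in O}(X'_{ij})^2\le\sigma^2\tau$ for every $j$. Then Theorem 1(a) holds with $\eta$ replaced by*
$$\eta'=\eta+\varepsilon\sqrt{\tau\log(1/\varepsilon)}$$
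*in the first two conditions of (2).*

*Proof.* Take $\sigma=1$. Compute $r$, $h$ and $\zeta$ from the observed features, and keep $u=e-X\Delta$. We still have $r=u$ outside $O$, so Lemma 1 holds. By Lemmas 1 and 2,
$$|\mu\zeta_j-\langle X^j,h\rangle_n|\le(\sqrt{\varepsilon\tau}+\|X^j\|_*)\,\|h1_O\|_n\le C\eta'(\sigma_e+\|\Delta\|_2).$$
So (5) and (7) hold with $\eta'$, and the rest of the proof of part (a) is unchanged. ∎

## 7 CONCLUSION AND FUTURE DIRECTION

For points supported on $S$, support recovery follows from one bound on $\mu\zeta+\Sigma\Delta$ and from population incoherence. Two tests of stationarity extend it to all sparse KKT points. Sparsity can be checked from the output of a solver, so under the hypotheses of part (b) it certifies recovery. We leave open whether a given solver is guaranteed to reach a sparse KKT point, and whether the logarithmic gap after Proposition 2 can be closed.

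## A Proofs of the Remaining Statements

### A.1 Proof of Lemma 2

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). There is an absolute $c_0>0$ such that i.i.d. variables with $\mathbb E\exp|Z_i|\le2$ satisfy, for all $\delta>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_iZ_i-\mathbb EZ_1\Big|>\delta\Big)\le2\exp\big(-c_0n\min\{\delta,\delta^2\}\big).$$

Identify functions that agree almost surely. By the volume bound, the unit ball of $(V,\|\cdot\|_\psi)$ contains a $1/4$-net $\mathcal N$ of size at most $9^t$. Passing from the net to the ball multiplies the supremum of the absolute value of a bilinear form by at most $2$, and that of a seminorm by at most $4/3$. So it suffices to bound the two left sides for $f,g\in\mathcal N$.

Since $|fg|\le(f^2+g^2)/2$, we have $\mathbb E\exp|fg|\le2$. Take $\delta=C\sqrt{t/n}$ with $C\ge1$, so that $\min\{\delta,\delta^2\}\ge Ct/n$. The probability that some pair deviates by more than $\delta$ is at most $2\cdot81^t\exp(-c_0Ct)$. For large $C$, this is at most $2\exp(-t)$.

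For $|T|=2q$, Markov's inequality gives $\mathbb P(\sum_{i\in T}f_i^2>x)\le2^{2q}\exp(-x)$. There are at most $(3/(2\varepsilon))^{2q}$ such sets. Take
$$x=2q\log(3/\varepsilon)+4t\le6\eta n+4t .$$
A union bound over $T$ and $\mathcal N$ shows that $\|f\|_*^2\le x/n$ on $\mathcal N$, except with probability $9^t\exp(-4t)\le\exp(-t)$. ∎

### A.2 Proof of Proposition 1

In case (ii), Chebyshev's inequality gives $2\le\sum_iB_i\le q$ with probability greater than $0.92$. Condition on any such values of the $B_i$, and reorder the samples so that $B_1=B_n=1$ and $B_2=\dots=B_m=0$.

In either case, let $A$ consist of the first $m$ rows of $X$. Almost surely its column space contains $(1,0,\dots,0)^\top$. In case (i), this is because $A$ has full row rank. In case (ii), each column outside $S$ is a non-zero multiple of this vector.

Replace $y_1$ by a number $M$. Fix $b=1_{[m]}$, and let $\theta$ be the minimizer of (1) for this $b$ that has least Euclidean norm. Then (K2) holds, so $\|A^\top r_{[m]}\|_\infty\le\lambda m$. This bounds the component of $r_{[m]}$ in the column space of $A$, uniformly in $M$. The orthogonal component equals that of $y_{[m]}$, which does not depend on $M$. Hence $\|r_{[m]}\|_\infty\le H$ for a finite $H$ that depends on the first $m$ clean samples but not on $M$.

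Since $\langle X_1,\theta\rangle\ge M-H$, we have $\|\Delta\|_2\to\infty$ almost surely as $M\to\infty$. Given the first $m$ samples and $e_n$, the residual $r_n$ has law $N(e_n,\|\Delta\|_2^2)$. Therefore $\mathbb P(|r_n|>H,\ \|\Delta\|_2\ge R)\to1$.

Use the remaining $q-1$ corruptions to make $r_i=H+1$ for $m<i<n$. On the event above, every discarded residual is strictly larger in absolute value than every kept one, so (K1) holds. The same $b$ remains optimal for all $\theta'$ near $\theta$, and $\theta$ is optimal for this $b$. Thus $(b,\theta)$ is a local minimum. Taking $M$ large completes the proof. ∎

### A.3 Proof of Proposition 2

Let $S=[k]$ and $e=0$, and let $W$ be an $n\times p$ standard Gaussian matrix. Set
$$X^{k+1}=(1-\kappa)W^1+W^{k+1},\qquad X^j=W^j\quad(j\ne k+1).$$
Then $\Sigma_{SS}=I$, Assumption 2 holds, and $I/3\preceq\Sigma\preceq3I$.

For $Z\sim N(0,1)$, define $\gamma$ by $\mathbb P(|Z|>\gamma)=\varepsilon/(1-\varepsilon)$. This probability is at most $1/4$, so $\gamma>1$. Put
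$$\beta=(1-\varepsilon)\,\mathbb E\big[Z^21_{\{|Z|\le\gamma\}}\big]\in(0,1),\qquad d=\frac\mu\beta\big(1_S-\kappa1_{\{k+1\}}\big).$$
Let $\Delta_j=-d_j$ for $j\ne1$ and $\Delta_1=-d_1+(1-\kappa)d_{k+1}$, so that $u=Wd$. Choose $\theta_j^*>2\lambda/\beta$ for $j\in S$. Then Assumption 3 holds, and $\theta=\theta^*+\Delta$ is positive on $[k+1]$ and zero elsewhere. Condition (K2) follows if
$$\frac1nW^\top h=\mu\big(1_S+\kappa1_{\{k+1\}}\big), \tag{11}$$
because this makes $\zeta=1_{[k+1]}$.

Take $O=[q]$. Let $D$ consist of the $q$ indices outside $O$ with the largest $|u_i|$, and set $b=1_{D^c}$. By convergence of sample quantiles and the law of large numbers, in probability,
$$\min_{i\in D}|u_i|\to\gamma\|d\|_2>\mu\sqrt k,\qquad \frac1n\sum_{i\notin O\cup D}u_iW_i\to\beta d .$$
So (11) reduces to $n^{-1}\sum_{i\in O}r_iW_i=w_n$, for a vector $w_n\to2\kappa\mu1_{\{k+1\}}$. Also,
$$N=\frac1n\sum_{i\in O}W_i\operatorname{sign}(W_i)^\top\to\varepsilon\sqrt{2/\pi}\,I .$$
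When $N$ is invertible, choose the labels in $O$ so that $r_i=\langle\operatorname{sign}W_i,N^{-1}w_n\rangle$. Then (11) holds exactly, and
$$\max_{i\in O}|r_i|\le\|N^{-1}w_n\|_1\to\frac{\sqrt{2\pi}\,\kappa\mu}{\varepsilon}<\mu\sqrt k .$$
With probability tending to one, $D$ therefore contains the $q$ largest absolute residuals, and (K1) holds as well. ∎
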